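# The Exact Noise Tolerance of the Stochastic Subspace Majorization-Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** SABRINA, a method due to Chouzenoux and Fest, minimizes a noisy quadratic majorant of a smooth function over a subspace containing the noisy gradient. Its known guarantee requires vanishing stepsizes and a relative noise level below a bound $C_{\max}<1/\kappa$, where $\kappa$ is the ratio of the spectral bounds of the majorant metrics. We determine the exact tolerance $C_\star$. It is explicit, tends to infinity as $\kappa\to1$, changes form at $\kappa=9+4\sqrt5$, and is equivalent to $2/\sqrt\kappa$ as $\kappa\to\infty$. Below $C_\star$, the whole sequence of gradients tends to zero almost surely, and the iterates have finite length if the objective has the Łojasiewicz property. At and above $C_\star$, the method can fail on a strongly convex quadratic, whatever the stepsizes. We also prove convergence with unit stepsizes for noise levels below $1/\sqrt\kappa$, and show that the order $1/\sqrt\kappa$ cannot be improved for the memory gradient subspace.

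**Keywords** Stochastic optimization, Majorization-Minimization, subspace methods, relative noise, sharp threshold, Łojasiewicz inequality.

## 1 Introduction

This article deals with the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F(x),\tag{1}$$

for a smooth, coercive and possibly non-convex function $F$. The gradient is observed with a centered error whose standard deviation is at most $C\|\nabla F(x)\|$. This noise model is known as the strong growth condition [14].

With small enough stepsizes, stochastic gradient descent tolerates any value of $C$. The same is true with a uniformly positive definite and bounded preconditioner chosen before the noise is drawn [4]. Majorization-Minimization (MM) subspace methods [6] behave differently. Their search space contains the noisy gradient, so the step is a nonlinear function of the noise. This creates a bias which small stepsizes do not remove.

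Chouzenoux and Fest [5] introduced such a method under the name SABRINA. Suppose that the majorant metrics have their spectra in $[\eta,\nu]$. The main result of [5], its Theorem 1, assumes vanishing, non-summable stepsizes and

$$C<C_{\max}=\tfrac12\Big(\sqrt{1+4\eta/\nu}-1\Big).$$

It states that, almost surely, $F(x_k)$ converges, $\sum_k\|x_{k+1}-x_k\|^2<\infty$ and $\liminf_k\|\nabla F(x_k)\|=0$. Later frameworks for general stochastic directions [9, 11] take the control of the bias as a hypothesis. To our knowledge, the noise level that the method can withstand has not been identified.

We show that, with $q=\sqrt{\nu/\eta}$, this level is

$$C_\star=\begin{cases}\dfrac{\sqrt{6q-q^2-1}}{q-1}&\text{if }1<q\le2+\sqrt5,\\[3mm]\dfrac{2}{\sqrt{(q+1)(q-3)}}&\text{if }q\ge2+\sqrt5,\end{cases}\tag{2}$$

and $C_\star=+\infty$ if $q=1$. The contributions are:

- convergence for every $C<C_\star$, with a full limit in place of the lower limit, together with an explicit range of non-vanishing stepsizes (Theorem 1);
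- finite length and convergence of the iterates for Łojasiewicz functions, however slowly the stepsizes vanish (Theorem 2);
- counterexamples for every $C\ge C_\star$ in dimension $N\ge4$ (Theorem 3), and within a constant factor of $C_\star$ for two standard subspaces (Proposition 3).

Section 2 recalls the algorithm. Section 3 contains the assumptions and the technical lemmas. The convergence results are proved in Section 4 and compared with the literature in Section 4.4. Sections 5 and 6 are devoted to the counterexamples, and Section 7 concludes.

## 2 Background and formulation

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|x\|_A^2=\langle x,Ax\rangle$, $I$ for the identity matrix and $\preceq$ for the Loewner order. The minimal value of $F$ is $F^*$. The letter $K$ stands for a finite deterministic constant that may change from line to line.

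### 2.2 The stochastic subspace MM scheme

A *majorant metric* is a measurable map $A(\cdot)$, with symmetric positive definite values, such that

$$(\forall x,x'\in\mathbb R^N)\quad F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac12\|x'-x\|^2_{A(x)}.\tag{3}$$

Starting from a deterministic $x_0$, SABRINA observes $g_k=\nabla F(x_k)+e_k$, selects a matrix $D_k\in\mathbb R^{N\times M_k}$, and sets

$$x_{k+1}=x_k-\gamma_kd_k,\qquad d_k=D_k(D_k^\top A_kD_k)^{-1}D_k^\top g_k,\qquad A_k=A(x_k).\tag{4}$$

We call $d_k$ the *step*. It is the unique vector of $\operatorname{ran}D_k$ such that $g_k-A_kd_k$ is orthogonal to $\operatorname{ran}D_k$.

The *gradient subspace* is $D_k=-g_k$. The *memory gradient subspace* is $D_k=[-g_k\mid x_k-x_{k-1}]$, with $x_{-1}=x_0$. As in [5], its second column is removed when the two columns are dependent. If $g_k=0$, the step is zero and $D_k$ may be any nonzero column.

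## 3 Preliminary lemmas

### 3.1 Probabilistic framework

We work with a filtration $(\mathcal F_k)_{k\in\mathbb N}$ for which $x_k$ and $e_{k-1}$ are $\mathcal F_k$-measurable, and we write $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$. Thus $A_k$ is $\mathcal F_k$-measurable, whereas $D_k$ may depend on $e_k$ in any measurable way. Relations between random variables hold almost surely (a.s.). We abbreviate

$$a_k=\nabla F(x_k),\qquad G_k=\|a_k\|,\qquad\delta_k=\|x_{k+1}-x_k\|,\qquad T_n=\sum_{k<n}\gamma_k.$$

### 3.2 Assumptions

**Assumption 1** $F$ is coercive and differentiable, and $\nabla F$ is $\beta$-Lipschitz.

**Assumption 2** There are $0<\eta\le\nu$ such that $\eta I\preceq A_k\preceq\nu I$ for all $k$. We set $\kappa=\nu/\eta$ and $q=\sqrt\kappa$.

**Assumption 3** For all $k$, $D_k$ has full column rank and $g_k\in\operatorname{ran}D_k$.

**Assumption 4** There is $C>0$ such that $\mathbb E_ke_k=0$ and $\mathbb E_k\|e_k\|^2\le C^2G_k^2$ for all $k$. We set $S=1+C^2$.

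**Assumption 5** The stepsizes are deterministic, positive and bounded, and $\sum_k\gamma_k=+\infty$. We set $\bar\gamma=\limsup_k\gamma_k$.

The noise level and the stepsizes will be linked through the continuous function

$$\chi(y)=\begin{cases}q^2(y^2-1)&\text{if }|y|\le1/q,\\2q|y|-1-q^2&\text{if }1/q\le|y|\le q,\\y^2-1&\text{if }|y|\ge q.\end{cases}\tag{5}$$

For $C>0$ and $\gamma\ge0$, let

$$y_1=1-\gamma S,\qquad y_2=1+\frac{2-\gamma S}{C^2},\qquad\Delta=\Delta(C,\gamma)=\chi(y_1)+C^2\chi(y_2).\tag{6}$$

**Definition 1** The pair $(C,\gamma)$ is *admissible* if $\gamma S<2$ and $\Delta(C,\gamma)>0$.

### 3.3 Discussion on the assumptions

Assumptions 1–5 are those of [5] without the requirements $C<C_{\max}$ and $\gamma_k\to0$. These two requirements will be replaced by the admissibility of $(C,\bar\gamma)$. By Lemma 3 below, this means $C<C_\star$ for vanishing stepsizes and $C<1/q$ for unit stepsizes. Table 1 compares the three bounds.

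| $\kappa$ | $C_{\max}$ of [5] | $1/q$ (unit stepsizes) | $C_\star$ (vanishing stepsizes) |
|---|---|---|---|
| $1$ | $0.618$ | $1$ | $+\infty$ |
| $1.2$ | $0.541$ | $0.913$ | $21.9$ |
| $4$ | $0.207$ | $0.5$ | $2.65$ |
| $10^2$ | $0.0099$ | $0.1$ | $0.228$ |
| $10^4$ | $0.0001$ | $0.01$ | $0.0202$ |

Table 1: Tolerated noise levels.

Dividing $F$, $A(\cdot)$ and $e_k$ by $\eta$ changes neither the iterates nor $C$ and $q$. **In all lemmas and proofs, we therefore take $\eta=1$ and $\nu=q^2$.**

### 3.4 Properties of the subspace step

The following identity isolates the whole influence of the subspace in one square.

**Lemma 1** *Let $A\succeq I$ be symmetric, let $D$ have full column rank, let $g=a+e\in\operatorname{ran}D$, and let $d=D(D^\top AD)^{-1}D^\top g$. Then*

$$\|d\|_A^2=\langle g,d\rangle,\qquad\langle Ag,d\rangle=\|g\|^2,\qquad\|d\|\le\|g\|.\tag{7}$$

*For real numbers $\gamma,v,w$, set*

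$$L=w-\tfrac\gamma2(v+w),\qquad p=(I-vA^{-1})a+(I+wA^{-1})e.\tag{8}$$

*Then*

$$4L(v+w)\big\langle a-\tfrac\gamma2g,\,d\big\rangle=4L\|g\|^2-\|p\|_A^2+\|2Ld-p\|_A^2.\tag{9}$$

*Proof* The residual $g-Ad$ is orthogonal to $d$ and to $g$, which gives the two equalities in (7). The inequality follows from $\|d\|^2\le\|d\|_A^2\le\|g\|\|d\|$. Next,

$$Ap=Ag-(v+w)a+wg.\tag{10}$$

By (7) and (10),

$$\|2Ld-p\|_A^2-\|p\|_A^2=4L^2\langle g,d\rangle-4L\Big(\|g\|^2-(v+w)\langle a,d\rangle+w\langle g,d\rangle\Big).$$

Since $w-L=\frac\gamma2(v+w)$, this is (9). □

Assumption 4 gives $\mathbb E_k\|g_k\|^2\le SG_k^2$. Hence (7), Jensen's inequality and Assumption 1 yield

$$\mathbb E_k\delta_k^2\le S\gamma_k^2G_k^2,\qquad\mathbb E_k\delta_k\le\sqrt S\,\gamma_kG_k,\qquad|G_{k+1}^2-G_k^2|\le2\beta G_k\delta_k+\beta^2\delta_k^2.\tag{11}$$

As $\nabla F$ grows at most linearly, an induction shows that $x_k$, $a_k$, $e_k$ and $d_k$ are square-integrable. Consequently, $F(x_k)$ is integrable.

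### 3.5 Three additional technical lemmas

We first choose the multipliers $v$ and $w$. Let $\Lambda=\operatorname{Diag}(1,q^2)$ and

$$\psi(t)=\max_{1\le\lambda\le q^2}\Big(\lambda+\frac{t^2}\lambda\Big)=\begin{cases}q^2+t^2/q^2&\text{if }|t|\le q,\\1+t^2&\text{if }|t|\ge q.\end{cases}$$

Note that $\psi(t)\ge2|t|$. In the three cases of (5), define $t(y)$ to be $q^2y$, $q\operatorname{sign}(y)$ and $y$, respectively.

**Lemma 2**

(i) *For every $y\in\mathbb R$, we have $\chi(y)=2y\,t(y)-\psi(t(y))$. Moreover, there is a unit vector $u=u(y)\in\mathbb R^2$ such that*

$$t(y)\langle u,\Lambda^{-1}u\rangle=y,\qquad\big\langle u,(\Lambda+t(y)^2\Lambda^{-1})u\big\rangle=\psi(t(y)).$$

(ii) *Suppose that $C>0$, $\gamma\ge0$ and $\gamma S<2$. Let $v=t(y_1)$, $w=t(y_2)$, and define $L$ by (8). Then*

$$\Delta=4LS-\big(\psi(v)-2v\big)-C^2\big(\psi(w)+2w\big),\qquad\psi(w)+2w\ge4L.\tag{12}$$

*If $\Delta>0$, then $L>0$ and $v+w>0$.*

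*Proof* (i) The formula for $\chi$ follows by substitution. Take $u=(0,1)$ in the first case of (5) and $u=(1,0)$ in the third. In the second case, $\Lambda+q^2\Lambda^{-1}=(1+q^2)I$. It then suffices to choose $u$ with $\langle u,\Lambda^{-1}u\rangle=|y|/q$, which is possible because $|y|/q\in[q^{-2},1]$.

(ii) By (6),

$$2(y_1-1)v+2C^2(y_2+1)w=4Sw-2\gamma S(v+w)=4LS.$$

Together with (i), this gives the equality in (12). Since $|y_1|\le1<y_2$, we have $|v|\le q\le w$. Thus $v+w\ge0$ and $4L\le4w\le\psi(w)+2w$.

Both terms subtracted in (12) are nonnegative, so $\Delta>0$ forces $L>0$. Finally, if $v+w=0$, then $L=w$ and $\Delta=S(2w-\psi(w))\le0$. □

From now on, $v$, $w$ and $L$ take the values given in Lemma 2(ii).

**Lemma 3** *The pair $(C,0)$ is admissible if and only if $C<C_\star$. The pair $(C,1)$ is admissible if and only if $C<1/q$.*

*Proof* For $\gamma=0$, we have $y_1=1$ and $y_2=1+2/C^2$, so that

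$$\Delta(C,0)=\begin{cases}4+4/C^2-(q-1)^2&\text{if }(q-1)C^2\le2,\\4q-(1+C^2)(q-1)^2&\text{if }(q-1)C^2\ge2.\end{cases}$$

If $q=1$, this is always positive. If $q>1$, it is continuous in $C$ and decreases strictly from $+\infty$ to $-\infty$. Its value at the junction is $5-(q-2)^2$. Its zero therefore lies on the second branch when $q\le2+\sqrt5$, and on the first branch otherwise. Solving for $C$ gives (2).

For $\gamma=1$, the condition $\gamma S<2$ reads $C<1$, and we have $y_1=-C^2$ and $y_2=C^{-2}$. If $C^2\le1/q$, then

$$\Delta(C,1)=(1-C^4)(C^{-2}-q^2).\tag{13}$$

If $1/q<C^2<1$, then $\Delta(C,1)=-S(q-1)^2\le0$. The claim follows. □

The last lemma is needed only for Theorem 2.

**Lemma 4** *Let $\theta\in(0,1)$. Define $\phi(z)=z_1\|z\|^{-\theta}$ for $z=(z_1,z_2)\neq0$, and $\phi(0)=0$. There is $K$ such that, for all $z\ne0$ and $h\in\mathbb R^2$,*

$$(1-\theta)\|z\|^{-\theta}\le\partial_1\phi(z)\le\|z\|^{-\theta},\qquad|\partial_2\phi(z)|\le\|z\|^{-\theta},$$

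$$\phi(z+h)-\phi(z)-\langle\nabla\phi(z),h\rangle\le K\|z\|^{-\theta}\min\Big\{\|h\|,\frac{\|h\|^2}{\|z\|}\Big\}.$$

*Proof* The first line follows from $\partial_1\phi=\|z\|^{-\theta}(1-\theta z_1^2/\|z\|^2)$ and $\partial_2\phi=-\theta z_1z_2\|z\|^{-\theta-2}$.

Both sides of the second line are positively homogeneous of degree $1-\theta$ in $(z,h)$, so we may assume $\|z\|=1$. If $\|h\|\le1/2$, we apply Taylor's formula, the Hessian of $\phi$ being bounded on $\{1/2\le\|\cdot\|\le3/2\}$. If $\|h\|>1/2$, then $|\phi(z+h)|\le1+\|h\|$, and the left side is at most $2+3\|h\|\le14\min\{\|h\|,\|h\|^2\}$. □

## 4 Asymptotic analysis

### 4.1 Stochastic majoration of $(F(x_k))_{k\in\mathbb N}$

**Proposition 1** *Under Assumptions 1–4, let $(C,\gamma)$ be admissible and set*

$$m=\frac{\Delta(C,\gamma)}{4\eta L(v+w)}>0.\tag{14}$$

*Then $\mathbb E_k\langle a_k-\frac\gamma2g_k,d_k\rangle\ge mG_k^2$ for all $k$. Moreover, whenever $0<\gamma_k\le\gamma$,*

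$$\mathbb E_kF(x_{k+1})\le F(x_k)-m\gamma_kG_k^2.\tag{15}$$

*Proof* Let $p_k$ be the vector (8) built from $(A_k,a_k,e_k)$. In $\|p_k\|^2_{A_k}$ and in $\|g_k\|^2$, the cross terms are linear in $e_k$ with $\mathcal F_k$-measurable coefficients. Their conditional expectations vanish. The definition of $\psi$ then gives

$$\mathbb E_k\|p_k\|_{A_k}^2\le(\psi(v)-2v)G_k^2+(\psi(w)+2w)\,\mathbb E_k\|e_k\|^2.$$

We drop the last square in (9) and obtain

$$4L(v+w)\,\mathbb E_k\big\langle a_k-\tfrac\gamma2g_k,d_k\big\rangle\ge\big(4L-\psi(v)+2v\big)G_k^2-\big(\psi(w)+2w-4L\big)\mathbb E_k\|e_k\|^2.$$

By (12) and Assumption 4, the right side is at least $\Delta G_k^2$. Since $L(v+w)>0$, the first claim follows.

By (3) and (7),

$$F(x_{k+1})\le F(x_k)-\gamma_k\big\langle a_k-\tfrac{\gamma_k}2g_k,d_k\big\rangle.\tag{16}$$

As $\langle g_k,d_k\rangle\ge0$, we may replace $\gamma_k/2$ by $\gamma/2$ in (16). Taking conditional expectations gives (15). □

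Inequality (15) makes $\gamma_kG_k^2$ summable. The next result strengthens this near any prescribed level $\ell$, even if $F(x_k)$ crosses that level infinitely often.

**Proposition 2** *Under Assumptions 1–5, suppose that $\gamma_k\to0$ and $C<C_\star$. For every $\ell\in\mathbb R$ and $\theta\in(0,1)$,*

$$\sum_{k:\,G_k>0}\frac{\gamma_kG_k^2}{\big(|F(x_k)-\ell|+G_k^2\big)^\theta}<+\infty\quad a.s.\tag{17}$$

*Proof* By Lemma 3 and Proposition 1 with $\gamma=0$, we have $\mathbb E_k\langle a_k,d_k\rangle\ge mG_k^2$. Set

$$\lambda=\min\Big\{1,\frac{(1-\theta)m}{4\beta\sqrt S}\Big\},\qquad Z_k=\big(F(x_k)-\ell,\ \lambda G_k^2\big),\qquad r_k=\|Z_k\|,\qquad h_k=Z_{k+1}-Z_k.$$

On $\{G_k=0\}$, (11) gives $h_k=0$. We now work on $\{G_k>0\}$.

Assumption 1 gives $\|h_k\|\le K(G_k\delta_k+\delta_k^2)$. If $\delta_k\ge G_k$, then $\|h_k\|\le K\delta_k^2$. If $\delta_k<G_k$, then $\|h_k\|^2/r_k\le K\delta_k^2$, because $r_k\ge\lambda G_k^2$. In both cases, Lemma 4 yields

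$$\phi(Z_{k+1})\le\phi(Z_k)+\langle\nabla\phi(Z_k),h_k\rangle+Kr_k^{-\theta}\delta_k^2.$$

By the descent lemma and (11), the two components of $h_k$ satisfy

$$\mathbb E_kh_{k,1}\le(-m+K\gamma_k)\gamma_kG_k^2,\qquad\mathbb E_k|h_{k,2}|\le(2\lambda\beta\sqrt S+K\gamma_k)\gamma_kG_k^2.$$

Using the bounds on $\nabla\phi$, we deduce that

$$\mathbb E_k\phi(Z_{k+1})\le\phi(Z_k)-\big[(1-\theta)m-2\lambda\beta\sqrt S-K\gamma_k\big]\,r_k^{-\theta}\gamma_kG_k^2.$$

The bracket is at least $(1-\theta)m/4$ from a deterministic index $k_1$ on. Moreover, $\phi(Z_k)$ has the sign of $F(x_k)-\ell$, and $|\phi(Z_k)|\le|F(x_k)-\ell|^{1-\theta}$. It is therefore integrable and bounded below by $-|F^*-\ell|^{1-\theta}$. Taking expectations and summing gives

$$\mathbb E\sum_{k\ge k_1,\ G_k>0}r_k^{-\theta}\gamma_kG_k^2<+\infty.$$

Since $r_k\le|F(x_k)-\ell|+G_k^2$, this proves (17). □

### 4.2 General convergence theorems

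**Theorem 1** *Under Assumptions 1–5, suppose that $(C,\bar\gamma)$ is admissible. This holds in particular*

- *if $C<C_\star$ and $\bar\gamma$ is zero or sufficiently small;*
- *if $C<\sqrt{\eta/\nu}$ and $\gamma_k\equiv1$.*

*Then $(F(x_k))_{k\in\mathbb N}$ converges a.s. to a finite limit, $\mathbb E\sum_k\|x_{k+1}-x_k\|^2<+\infty$, and*

$$\nabla F(x_k)\longrightarrow0\quad\text{a.s. and in }L^2.$$

*In particular, $(x_k)_{k\in\mathbb N}$ is a.s. bounded and all its accumulation points are stationary.*

*Proof* The two special cases follow from Lemma 3 and the continuity of $\Delta$.

By continuity again, there is $\gamma>\bar\gamma$ such that $(C,\gamma)$ is admissible. Hence (15) holds from some deterministic index on. From that index, $F(x_k)-F^*$ is a nonnegative supermartingale, so it converges a.s. Summing the expectations in (15) gives

$$\mathbb E\sum_k\gamma_kG_k^2<+\infty.\tag{18}$$

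The stepsizes are bounded, so (11) and (18) imply

$$\mathbb E\sum_k\delta_k^2<+\infty\qquad\text{and}\qquad\mathbb E\sum_k|G_{k+1}^2-G_k^2|<+\infty.$$

Thus $G_k^2$ converges a.s. and in $L^1$. Its limit is zero, by (18) and $\sum_k\gamma_k=+\infty$. The last statement follows from the coercivity of $F$ and the continuity of $\nabla F$. □

We say that $F$ has the *Łojasiewicz property* if, for every stationary point $\tilde x$, there are $c>0$ and $\theta\in[1/2,1)$ such that

$$|F(x)-F(\tilde x)|^\theta\le c\|\nabla F(x)\|\tag{19}$$

on an open neighborhood of $\tilde x$. This holds for real analytic functions [12] and for continuously differentiable semi-algebraic functions [3].

**Theorem 2** *Under Assumptions 1–5, suppose that $\gamma_k\to0$, that $C<C_\star$, and that $F$ has the Łojasiewicz property. Then*

$$\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|<+\infty\quad a.s.,$$

*and $(x_k)_{k\in\mathbb N}$ converges a.s. to a stationary point of $F$.*

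*Proof* All stationary points in a neighborhood where (19) holds have the same value. Countably many such neighborhoods cover the stationary set, so $F$ has countably many critical values.

We may therefore fix an event of probability one on which the almost sure conclusions of Theorem 1 hold, and on which (17) holds for all critical values $\ell$ and all rational $\theta\in[1/2,1)$.

Consider an outcome in this event. The accumulation points of $(x_k)$ form a compact set of stationary points, on which $F$ equals $\ell=\lim_kF(x_k)$. Cover this set by finitely many neighborhoods as in (19), and choose a rational $\theta<1$ larger than all their exponents. There is then $c$ such that, for all large $k$,

$$|F(x_k)-\ell|^\theta\le cG_k\qquad\text{and}\qquad G_k\le1.$$

For these $k$,

$$\big(|F(x_k)-\ell|+G_k^2\big)^\theta\le cG_k+G_k^{2\theta}\le(c+1)G_k.$$

Thus (17) gives $\sum_k\gamma_kG_k<+\infty$. By (11), $\sum_k\mathbb E_k\delta_k<+\infty$ a.s.

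We conclude with the Robbins–Siegmund lemma [13]: if $U_k,V_k\ge0$ are adapted, $\mathbb E_kU_{k+1}\le U_k+V_k$ and $\sum_kV_k<+\infty$ a.s., then $U_k$ has a finite limit a.s. We apply it to $U_k=\sum_{j<k}\delta_j$ and $V_k=\mathbb E_k\delta_k$. The sequence $(x_k)$ thus has finite length, and its limit is stationary by Theorem 1. □

Theorem 2 covers both objectives used in the experiments of [5], for which convergence of the iterates was not established there. The penalized logistic loss of [5, Sec. 5] is analytic, and the deconvolution criterion of [5, Sec. 6] is semi-algebraic.

### 4.3 Convergence rate analysis

**Corollary 1** *Under Assumptions 1–5, let $(C,\gamma)$ be admissible, suppose that $\gamma_k\le\gamma$ for all $k$, and define $m$ by (14). Then, for all $n\ge1$,*

$$\min_{k<n}\mathbb E\|\nabla F(x_k)\|^2\le\frac{F(x_0)-F^*}{mT_n}.$$

*If moreover $\|\nabla F\|^2\ge2\alpha(F-F^*)$ for some $\alpha>0$, as is the case when $F$ is $\alpha$-strongly convex, then*

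$$\mathbb E\,F(x_n)-F^*\le e^{-2\alpha mT_n}\,(F(x_0)-F^*).$$

*When $\gamma_k\equiv1$ and $C^2\le\eta/(2\nu)$, both bounds hold with $T_n=n$ and $m=3/(32\nu)$.*

*Proof* Take expectations in (15). Summing gives the first bound, and iterating with $1-s\le e^{-s}$ gives the second.

For the last claim, we may increase $C$ so that $C^2=1/(2q^2)$. For $\gamma=1$ we have $v=-q^2C^2$, $w=C^{-2}$ and $4L(v+w)=2(w^2-v^2)\le2C^{-4}$. By (13),

$$m\ge\frac{C^2(1-C^4)(1-q^2C^2)}{2\eta}\ge\frac3{32\nu}.\qquad□$$

### 4.4 Link to existing works

The closest result is [5, Th. 1]. Theorem 1 enlarges its range of noise levels and stepsizes and strengthens its conclusion. The linear rate in Corollary 1 is not available from [5, Th. 2], which needs vanishing stepsizes. Passing from a descent inequality to the convergence of the gradients is classical [2, 13]. The new ingredient in Theorem 1 is Proposition 1.

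The bias caused by choosing a stepsize from the current sample is exhibited, for line searches, in [16]. Lapucci and Pucci [11, Lemma 5.2] obtain descent in conditional mean for general directions under strong growth, assuming a sufficiently small bound on the covariance between the direction and the stochastic gradient. Proposition 1 needs no such hypothesis.

The order $1/q$ alone can be reached by a Kantorovich-type estimate. The step is obtained by inverting the compression of $A_k$ to $\operatorname{ran}D_k$, so that, for $\eta=1$,

$$\|d_k-\tfrac12(1+q^{-2})g_k\|\le\tfrac12(1-q^{-2})\|g_k\|.$$

This gives descent in mean for $C<2q/(q^2-1)$. That bound is smaller than $2/(q-1)$, which is smaller than $C_\star$. The exact value requires using the fact that $A_k$, unlike $D_k$, is fixed before the noise is drawn. Certifying an inequality by multipliers and then reading a worst case from them is in the spirit of performance estimation [8].

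Finite length under (19) goes back to [12], and to [1] for deterministic descent methods. The stochastic results of [7, 15] allow additive noise but need fast-decaying stepsizes. For noise of constant size, [7] takes $\gamma_k$ proportional to $k^{-s}$ with $s>2/3$. The analysis of [10] allows constant stepsizes under a local Polyak–Łojasiewicz inequality. Fest, Repetti and Chouzenoux [9] treat preconditioned schemes whose mean direction is assumed to be aligned with the gradient. Their stochastic Kurdyka–Łojasiewicz inequality [9, Prop. 3.7] supposes that the Lyapunov values eventually stay strictly above their limit. Theorem 2 makes no such assumption on the trajectories. On the other hand, it is restricted to the power-type inequality (19), while [9] allows general desingularizing functions.

## 5 Optimality of the noise bound

Our examples are built in the smallest dimension stated. To extend one to a larger $N$, add half the squared norm of the extra coordinates to $F$, use the identity metric on these coordinates, and start them at zero.

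### 5.1 An extremal configuration

Let $A_\circ=\operatorname{Diag}(1,q^2,1,q^2)$ and $J=\operatorname{Diag}(1,1,-1,-1)$.

**Lemma 5** *Let $C>0$ and $\gamma\ge0$ satisfy $\gamma S<2$. In $\mathbb R^2\times\mathbb R^2$, set*

$$a=(u(y_1),0),\qquad e=(0,Cu(y_2)),\qquad g=a+e,$$

*and define $p$ by (8) with $A=A_\circ$. Then $D=[g\mid p]$ has rank two, and the corresponding step $d$ satisfies*

$$\big\langle a-\tfrac\gamma2g,d\big\rangle=\frac{S(1-\gamma S/2)}{\det(D^\top A_\circ D)}\,\Delta(C,\gamma).\tag{20}$$

*Proof* We have $\|g\|^2=S$. By Lemma 2(i),

$$\langle a,p\rangle=1-y_1=\gamma S,\qquad\langle e,p\rangle=C^2(1+y_2)=2S-\gamma S,\qquad\langle g,p\rangle=2S.$$

Thus $p\ne0$ and $\langle a-\frac\gamma2g,p\rangle=0$, while $\langle a-\frac\gamma2g,g\rangle=1-\gamma S/2>0$. In particular, $g$ and $p$ are independent.

Lemma 2 also gives

$$\|p\|^2_{A_\circ}=\psi(v)-2v+C^2(\psi(w)+2w)=4LS-\Delta.$$

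By (10), it follows that

$$\langle A_\circ g,p\rangle=\|p\|^2_{A_\circ}+(v+w)\gamma S-2wS=2LS-\Delta.$$

Write $d=\mu_1g+\mu_2p$. Then $D^\top A_\circ D\,(\mu_1,\mu_2)^\top=(S,2S)^\top$, and Cramer's rule gives

$$\mu_1\det(D^\top A_\circ D)=S(4LS-\Delta)-2S(2LS-\Delta)=S\Delta.$$

Since $\langle a-\frac\gamma2g,d\rangle=\mu_1(1-\gamma S/2)$, we obtain (20). □

The reflection $J$ commutes with $A_\circ$, fixes $a$ and maps $e$ to $-e$. The step associated with $(Jg,JD)$ is therefore $Jd$. Hence (20) holds for both values of the centered noise $\pm e$.

The next lemma provides objectives whose gradient is constant on a cone.

**Lemma 6** *Let $a\ne0$, $c>0$ and $\mathcal K=\{x:\langle a,x\rangle\ge c\|x\|\}$. The function*

$$F_{a,c}(x)=\langle a,x\rangle+\tfrac12\operatorname{dist}(x,\mathcal K)^2$$

*is convex and satisfies Assumption 1 with $\beta=1$. Its gradient equals $a$ on $\mathcal K$, and every constant symmetric $A\succeq I$ is a majorant metric for it.*

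*Proof* The set $\mathcal K$ is a closed convex cone. Let $\Pi$ be the projection onto it. The function $F_{a,c}$ is convex, and its gradient $a+x-\Pi x$ is $1$-Lipschitz. This gives (3) for every $A\succeq I$. With $r=\|x-\Pi x\|$, we have $F_{a,c}(x)\ge c\|\Pi x\|-\|a\|r+r^2/2$, which proves coercivity. □

### 5.2 Failure at and above the threshold

**Theorem 3** *Let $N\ge4$ and $0<\eta<\nu$. In each of the following cases, there is an instance satisfying Assumptions 1–4, with $\nabla F(x_0)\neq0$, that has the stated properties.*

(i) *Let $C\ge C_\star$. The objective is $F=\frac\eta2\|\cdot\|^2$, the metric $A(\cdot)$ is smooth, and $M_k=2$. For all stepsizes satisfying Assumption 5, $\|\nabla F(x_k)\|$ is increasing along every trajectory. It tends to $+\infty$ if $C>C_\star$.*

(ii) *Let $C>C_\star$. The objective is convex, the metric is constant, and $D_k=[-g_k\mid b_1\mid b_2]$ for two fixed vectors $b_1,b_2$. For all stepsizes satisfying Assumption 5, $\nabla F(x_k)$ is constant and $F(x_k)\to+\infty$ along every trajectory.*

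(iii) *Let $\gamma>0$ be such that $(C,\gamma)$ is not admissible. The objective is quadratic, and $\gamma_0=\gamma$ gives $F(x_1)\ge F(x_0)$ for every outcome.*

*Proof* Let $(\varepsilon_k)$ be independent and uniform on $\{0,1\}$, and let $\mathcal F_k=\sigma(\varepsilon_0,\dots,\varepsilon_{k-1})$. In (i) and (ii), we use the configuration of Lemma 5 with $\gamma=0$. By (20) and the proof of Lemma 3, $\langle a,d\rangle\le0$, with strict inequality if $C>C_\star$. Also, $d\ne0$ by (7).

(i) Identify $\mathbb R^4$ with the quaternions. For $x\ne0$, let $Q(x)$ be the matrix of left multiplication by $x\bar a/\|x\|$, where $\bar a$ is the conjugate of the unit quaternion $a$. This matrix is orthogonal, depends smoothly on $x$, and satisfies $Q(x)a=x/\|x\|$.

Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Set $A(0)=I$ and

$$A(x)=I+\zeta(\|x\|)\,Q(x)(A_\circ-I)Q(x)^\top\qquad(x\neq0).$$

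Then $I\preceq A(x)\preceq q^2I$, so $A(\cdot)$ is a smooth majorant metric for $\frac12\|\cdot\|^2$.

Start from $\|x_0\|=1$. When $\|x_k\|\ge1$, set

$$R_k=Q(x_k)J^{\varepsilon_k},\qquad e_k=\|x_k\|R_ke,\qquad D_k=R_kD.$$

The noise is conditionally centered and $\|e_k\|=CG_k$. Moreover, $x_k=\|x_k\|R_ka$, $g_k=\|x_k\|R_kg$ and $A_k=R_kA_\circ R_k^\top$. It follows that $d_k=\|x_k\|R_kd$, and therefore

$$\|x_{k+1}\|^2=\|x_k\|^2\big(1-2\gamma_k\langle a,d\rangle+\gamma_k^2\|d\|^2\big)>\|x_k\|^2.$$

The construction thus continues for all $k$. If $\langle a,d\rangle<0$, then $\sum_k\gamma_k=+\infty$ gives $\|x_k\|\to+\infty$.

(ii) For a nonzero $n\perp g$, let $d(n)$ be the step associated with $A_\circ$, $g$ and the hyperplane $n^\perp$. It depends continuously on $n$.

The residual $\rho=g-A_\circ d$ is nonzero, since otherwise $\langle a,d\rangle=\langle a,A_\circ^{-1}a\rangle>0$. It is orthogonal to $g$ and $d$, so $d(\rho)=d$. As $a$ and $g$ are not collinear, there is $n\perp g$ close to $\rho$ such that

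$$\langle n,a\rangle\ne0\qquad\text{and}\qquad\langle a,d(n)\rangle<0.$$

Write $n=(n',n'')$. Choose nonzero vectors $b_1\in\mathbb R^2\times\{0\}$ and $b_2\in\{0\}\times\mathbb R^2$ orthogonal to $n$. The vector $(n',0)$ is orthogonal to $b_1$ and $b_2$ but not to $g$. Hence $(g,b_1,b_2)$ is a basis of $n^\perp$. Since $Jb_1=b_1$ and $Jb_2=-b_2$, the family $(Jg,b_1,b_2)$ is a basis of $J(n^\perp)$, and the step for $Jg$ in this subspace is $Jd(n)$.

Take $F=F_{a,c}$ with $c=-\langle a,d(n)\rangle/\|d(n)\|$, and set $A\equiv A_\circ$, $x_0=0$ and $e_k=J^{\varepsilon_k}e$. The cone $\mathcal K$ contains $-d(n)$ and $-Jd(n)$. By induction, $x_k\in\mathcal K$, $\nabla F(x_k)=a$ and $d_k=J^{\varepsilon_k}d(n)$. Thus $F(x_k)=-T_k\langle a,d(n)\rangle\to+\infty$.

(iii) Suppose that $\gamma S<2$, so that $\Delta\le0$. Use Lemma 5 with this $\gamma$, and take

$$F=\tfrac12\|\cdot\|^2_{A_\circ},\qquad A\equiv A_\circ,\qquad x_0=A_\circ^{-1}a,\qquad e_0=J^{\varepsilon_0}e,\qquad D_0=J^{\varepsilon_0}D.$$

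Then (16) is an equality, and (20) gives the claim.

If $\gamma S\ge2$, take $F=\frac12\|\cdot\|^2$, $A\equiv I$, $D_0=I$ and $\|x_0\|=1$. Let $e_0$ be a symmetric noise of norm $C$ orthogonal to $x_0$. Then $F(x_1)-F(x_0)=\gamma(\gamma S/2-1)\ge0$. In both cases, the later iterations may be taken noiseless. □

By Theorems 1 and 3(i), for $N\ge4$ and vanishing stepsizes, the conclusions of [5, Th. 1] hold for all instances **if and only if** $C<C_\star$.

## 6 Application to the gradient and memory gradient subspaces

The subspaces of Section 5 were designed to be unfavorable. We now show that, for $q\ge11$, the two standard choices tolerate at most a constant multiple of $C_\star$. Note that $C_\star>2/q$ in this range.

**Proposition 3** *Let $N\ge2$ and $q\ge11$. Consider either the gradient subspace with $C\ge3/q$, or the memory gradient subspace with $C\ge11/q$. For all stepsizes satisfying Assumption 5 and every $\epsilon>0$, there is an instance satisfying Assumptions 1–4, with a convex objective and a constant metric, such that $F(x_k)\to+\infty$ with probability at least $1-\epsilon$.*

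*Proof* We work in $\mathbb R^2$ with $A\equiv\Lambda$. We first compute the steps $d_k$ produced by an i.i.d. input $g_k=\xi_k$ with mean $a$. We then realize this input as a noisy gradient.

*Gradient subspace.* Let $H=(1+3\kappa)/4$ and $s=2/(H-7)$. Let $\xi_k$ equal $\xi^1=(1,0)$ with probability $s/(1+s)$, and $\xi^2=(-1/2,\sqrt3/2)$ otherwise. The corresponding steps are $\xi^1$ and $\xi^2/H$. Their mean $\bar d$ satisfies

$$(1+s)^2H\langle a,\bar d\rangle=Hs^2-\tfrac12(H+1)s+1=\frac{56-4H}{(H-7)^2}<0.$$

Since $\kappa\ge121$,

$$\frac{\mathbb E\|\xi_k-a\|^2}{\|a\|^2}=\frac{3s}{1-s+s^2}\le\frac{3s}{1-s}=\frac{24}{3\kappa-35}\le\frac9\kappa.$$

*Memory gradient subspace.* Let $\xi_k$ be uniform on the three vectors $\xi^i=(s_i,1)$, where

$$s_1=\frac{14}{q\kappa},\qquad s_2=\frac{14}q,\qquad s_3=\frac3q-s_1-s_2<0.$$

Then $a=(1/q,1)$ and

$$\kappa\,\mathbb E\|\xi_k-a\|^2=\tfrac13\big[(1-14/\kappa)^2+13^2+(12+14/\kappa)^2\big]\le113\le121\|a\|^2.$$

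If $k=0$, or if $\xi_k$ is collinear with $d_{k-1}$, the step is $\|\xi_k\|^2\xi_k/\|\xi_k\|^2_\Lambda$. Otherwise the subspace is the whole plane and $d_k=\Lambda^{-1}\xi_k$. Thus $(d_k)$ is a finite Markov chain.

The vector $\Lambda^{-1}\xi^i$ is collinear with $\xi^j$ exactly when $\kappa s_i=s_j$, that is, when $(i,j)=(1,2)$. As soon as two consecutive inputs differ, the chain therefore enters the closed class

$$\Lambda^{-1}\xi^1,\quad\Lambda^{-1}\xi^2,\quad\Lambda^{-1}\xi^3,\quad\tau\xi^2,\qquad\text{where }\tau=\frac{s_2^2+1}{s_2^2+\kappa}.$$

Within this class, the inputs $\xi^1$ and $\xi^3$ lead to the first and third states, respectively. The input $\xi^2$ leads to the fourth state from the first or fourth, and to the second state otherwise. The class is irreducible and aperiodic, with stationary law $(\frac13,\frac16,\frac13,\frac16)$.

The stationary mean step is thus $\bar d=\Lambda^{-1}a-\frac16(\Lambda^{-1}\xi^2-\tau\xi^2)$. We have

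$$\langle a,\Lambda^{-1}a\rangle=\frac2\kappa,\qquad\Lambda^{-1}\xi^2-\tau\xi^2=\frac{\kappa-1}{s_2^2+\kappa}\Big(s_2,-\frac{s_2^2}\kappa\Big).$$

Hence, for $\kappa\ge121$,

$$\kappa\langle a,\bar d\rangle=2-\frac73\,\frac{(\kappa-1)(\kappa-14)}{\kappa^2+196}=-\frac{\kappa^2-105\kappa-1078}{3(\kappa^2+196)}<0.$$

*Averaging.* In both cases, $(d_k)$ is a finite Markov chain with a single recurrent class, which is aperiodic. It converges geometrically to its stationary law from every state. So there is $\varrho<1$ such that $|\mathbb E\langle d_i-\bar d,d_j-\bar d\rangle|\le K\varrho^{|i-j|}$.

Let $Y_n=-\sum_{k<n}\gamma_kd_k$. Then

$$\mathbb E\|Y_n+T_n\bar d\|^2\le K\sum_{k<n}\gamma_k^2\le KT_n.$$

Let $n_j$ be the first index with $T_{n_j}\ge j^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $Y_{n_j}/T_{n_j}\to-\bar d$ a.s. The steps are bounded and $T_{n_{j+1}}/T_{n_j}\to1$, so $Y_n/T_n\to-\bar d$ a.s.

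*Realization.* Take $F=F_{a,c}$ with $c=-\langle a,\bar d\rangle/(2\|\bar d\|)$. Set $e_k=\xi_k-a$ if $x_k\in\mathcal K$, and $e_k=0$ otherwise. By Lemma 6 and the variance bounds above, Assumptions 1–4 hold.

The function $\omega(x)=\langle a,x\rangle-c\|x\|$ is superadditive and positively homogeneous, and $\omega(-\bar d)>0$. Hence $\omega(Y_n)\to+\infty$ a.s., and $\inf_n\omega(Y_n)$ is a.s. finite.

Choose $x_0=-R\bar d$ with $R$ large. With probability at least $1-\epsilon$,

$$(\forall n\in\mathbb N)\quad\omega(x_0+Y_n)\ge R\,\omega(-\bar d)+\omega(Y_n)\ge0.$$

On this event, an induction gives $x_n=x_0+Y_n\in\mathcal K$ for all $n$. Therefore $F(x_n)=\langle a,x_n\rangle\to+\infty$ almost surely on it. □

## 7 Conclusion

With vanishing stepsizes and in dimension at least four, the noise tolerance of SABRINA is exactly the constant $C_\star$ of (2). For ill-conditioned metrics, it exceeds the previously known bound by a factor of about $2\sqrt\kappa$, and its order is also optimal for the memory gradient subspace. Below this threshold the gradients tend to zero, and the iterates converge on Łojasiewicz functions.

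Two questions are not settled here. For non-vanishing stepsizes, admissibility is necessary and sufficient for the descent inequality (15) to hold on all instances with some $m>0$, but we have not shown that it is necessary for convergence. For the memory gradient subspace, the tolerance is determined only up to a constant factor, and only for $\kappa\ge121$.
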